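\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\Zad}{\mathsf{Z}_{\mathrm{ad}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\tr}{tr}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short error analysis for a fractional parabolic optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the a priori error estimates of Antil, Ot\'arola and Salgado for a linear-quadratic control problem governed by the spectral fractional heat equation. The setting is theirs: diffusion of order $s\in(0,1)$, time derivative of order $\gamma=1$, constant control bounds $\asf\le0\le\bsf$, a polyhedral domain with $H^2$-regularity, piecewise constant controls, and graded finite elements for the Caffarelli--Silvestre extension. One test function in the optimality condition replaces the bootstrap argument for the regularity of the control, and one energy estimate serves both the state and the adjoint state. The data need less smoothness than before. For Caputo derivatives of order $\gamma\in(0,1]$, square integrable forcing and target, and an initial datum of finite energy, the same argument gives strong convergence, without a rate.
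\end{abstract}

\section{Introduction}
\label{sec:intro}
The purpose of this note is to simplify the error analysis of a fully discrete method for the optimal control of fractional diffusion. Fix a bounded polyhedral domain $\Omega\subset\R^n$, $n\ge1$, numbers $T,\mu>0$, and orders $s\in(0,1)$, $\gamma\in(0,1]$. With $Q=\Omega\times(0,T)$, the problem is to minimize
\begin{equation}
\label{cost}
 J(u,z)=\frac12\|u-u_d\|^2_{L^2(Q)}+\frac\mu2\|z\|^2_{L^2(Q)}
\end{equation}
among the pairs that obey the \emph{state equation}
\begin{equation}
\label{state}
 \partial_t^\gamma u+\calL^su=f+z\ \text{ in }Q,\qquad u(0)=u_0,
\end{equation}
and the \emph{control constraints}
\begin{equation}
\label{box}
 z\in\Zad:=\{w\in L^2(Q):\ \asf\le w\le\bsf\ \text{a.e.}\}.
\end{equation}
Here $\asf\le0\le\bsf$ are constants and $\partial_t^\gamma$ is the Caputo derivative. The operator $\calL w=-\mathrm{div}(A\nabla w)+cw$ carries homogeneous Dirichlet conditions, $A$ is Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$. We assume that $\calL$ has full $H^2$-regularity, as it does when $\Omega$ is convex.

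The extension theorem of \cite{CS,CDDS,ST} turns $\calL^s$ into a boundary operator for a local problem on $\Omega\times(0,\infty)$. Nochetto, Ot\'arola and Salgado built finite element methods on this fact \cite{NOS,NOS3}, and Antil, Ot\'arola and Salgado \cite{AOS} applied them to \eqref{cost}--\eqref{box}. Let $(\bar u,\bar z)$ be the optimal pair and $(\bar U,\bar Z)$ its approximation with time step $\tau$ and $N$ unknowns per step. The main result of \cite{AOS}, Theorems 6.3 and 6.4 there, is that for $\gamma=1$, on suitably graded and truncated meshes,
\begin{equation}
\label{AOSrate}
 \|\bar z-\bar Z\|_{L^2(Q)}+\|\bar u-\bar U\|_{L^2(0,T;\Hh^s)}\lesssim\tau+|\log N|^{2s}N^{-\frac1{n+1}},
\end{equation}
provided that, for all $\epsilon>0$,
\begin{equation}
\label{AOSdata}
 u_0\in\Hh^{1+s},\quad f\in H^1(0,T;\Hh^{1-\epsilon}),\quad u_d\in L^2(0,T;\Hh^{1-\epsilon})\cap H^1(0,T;L^2(\Omega)).
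\end{equation}
The spaces $\Hh^r$ are defined in \S\ref{sub:notation}. For $\gamma\in(0,1]$, \cite[Theorem 6.5]{AOS} adds that a subsequence of the discrete controls converges weakly to the optimal control of a truncated problem, and strongly if $\gamma=1$.

The proof of \eqref{AOSrate} in \cite{AOS} has several layers. The control is shown to lie in $H^1(Q)$ by nonlinear interpolation and a bootstrap whose length grows as $s\downarrow0$. This regularity is transferred to a second control problem, posed on a truncated cylinder. An $L^2(Q)$-estimate for the state equation is derived through a semidiscrete scheme, and further estimates are imported from \cite{NOS,NOS3}, where they rest on weighted regularity and anisotropic interpolation. The bootstrap originates in the elliptic analysis \cite{AO}. It is also used in \cite{DKRS} and in the closest later work we know, that of Glusa and Ot\'arola \cite{GO} on the integral fractional Laplacian. For local diffusion and $\gamma<1$, rates are obtained in \cite{JLZ,WLX}.

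Our proof does without these layers. It rests on three observations.
\begin{enumerate}
\item The resolvent $(1+\epsilon\calL)^{-1}$ preserves $\Zad$ and commutes with the linear part of the control to state map. Testing the optimality condition with $(1+\epsilon\calL)^{-1}\bar z$ therefore gives $\bar z\in L^2(0,T;H^1_0(\Omega))$ in one step, for every $s$.
\item The scheme sees only time averages of the control, so no time regularity of $\bar z$ is needed. One energy estimate, for right hand sides in $L^2(0,T;\Hh^{\max\{s,1-s\}})$, covers the state and, after reversing time, the adjoint state.
\item Discrete functions extend by zero to the infinite cylinder. Truncation is thus part of the approximation error, and requires no control problem of its own.
\end{enumerate}
The outcome is Theorem~\ref{thm:main}, which gives \eqref{AOSrate} under weaker hypotheses than \eqref{AOSdata}. Theorem~\ref{thm:conv} gives strong convergence of the whole family for all $\gamma\in(0,1]$, when $u_0\in\Hh^s$ and $f,u_d\in L^2(Q)$, without $\Gamma$-convergence or compactness. We claim no rate for $\gamma<1$, and we neither use nor reprove the higher order $L^2(Q)$-estimate of \cite[\S5.4]{AOS} for the state equation.

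We quote only the extension theorem, the asymptotics of a Bessel function, and textbook approximation estimates in $\Omega$. The error estimate for the stationary extension problem is proved below. The tools themselves are known. Testing a variational inequality with a resolvent is an idea of Brezis and Stampacchia \cite{BS}, although we have not seen it applied to this problem. Comparison with an elliptic projection is due to Wheeler \cite{Wheeler}; see also \cite{Thomee}. Mode by mode interpolation on the cylinder, with the grading condition used here, follows Meidner, Pfefferer, Sch\"urholz and Vexler \cite{MPSV}, who also use the third observation for the stationary equation. The comparison of optimality conditions goes back to \cite{Falk,Hinze}, and discrete controls are viewed as a perturbation of the control action in \cite[\S4]{GKVW}.

Section~\ref{sec:prelim} collects what we need about the state equation, and section~\ref{sec:control} proves the regularity of the control. The state equation is discretized in section~\ref{sec:state} and the control problem in section~\ref{sec:approx}, which contains the two main theorems.

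\section{Notation and preliminaries}
\label{sec:prelim}

\subsection{Notation}
\label{sub:notation}
Let $(\lambda_j,\varphi_j)_{j\ge1}$ be the eigenpairs of $\calL$, with $0<\lambda_1\le\lambda_2\le\cdots$ and $\{\varphi_j\}$ orthonormal in $L^2(\Omega)$. For $r\in\R$, $\Hh^r$ is the space of $w=\sum_jw_j\varphi_j$ such that
\[
 \|w\|_r^2:=\sum_j\lambda_j^rw_j^2<\infty .
\]
Thus $\Hh^0=L^2(\Omega)$, $\Hh^1=H_0^1(\Omega)$, and $\calL^sw=\sum_j\lambda_j^sw_j\varphi_j$ is an isometry of $\Hh^r$ onto $\Hh^{r-2s}$. We abbreviate
\[
 \X^r=L^2(0,T;\Hh^r),\qquad\tn{\cdot}_r=\|\cdot\|_{\X^r},\qquad\sigma=\max\{s,1-s\}.
\]
The inner product of $\X^0=L^2(Q)$ is $(\cdot,\cdot)_Q$. That of $L^2(\Omega)$, and the duality it induces, is $\langle\cdot,\cdot\rangle$. Time reversal is $(\Theta g)(t)=g(T-t)$. Constants hidden in $\lesssim$ and $\approx$ are independent of the discretization parameters and, unless stated otherwise, of the data.

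Throughout, $u_0\in\Hh^s$, $f,u_d\in L^2(Q)$, and
\begin{equation}
\label{H2}
 \Hh^2\hookrightarrow H^2(\Omega).
\end{equation}
The latter is the elliptic regularity that \cite{AOS} assumes through its condition (3.13).

\subsection{The extension}
\label{sub:ext}
Put $\alpha=1-2s$ and $d_s=2^\alpha\Gamma(1-s)/\Gamma(s)$. Let $\V$ be the Hilbert space of functions $\phi=\sum_j\phi_j(y)\varphi_j$ on $\Omega\times(0,\infty)$ for which
\begin{equation}
\label{energy}
 \|\phi\|_a^2:=\frac1{d_s}\int_0^\infty y^\alpha\big(\|\partial_y\phi\|_0^2+\|\phi\|_1^2\big)\diff y=\sum_j|\phi_j|^2_{\lambda_j}
\end{equation}
is finite, where $|\chi|_\lambda^2:=d_s^{-1}\int_0^\infty y^\alpha(|\chi'|^2+\lambda\chi^2)\diff y$. Its inner product is $a(\cdot,\cdot)$, and $\tr\phi=\phi(\cdot,0)$. With $K_s$ the modified Bessel function of the second kind, set
\[
 \psi(y)=\frac{2^{1-s}}{\Gamma(s)}y^sK_s(y),\qquad\psi_\lambda(y)=\psi(\sqrt\lambda\,y),\qquad\E w=\sum_jw_j\psi_{\lambda_j}\varphi_j .
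\]
The extension theorem \cite{CS,CDDS,ST} (see \cite[\S\S2.2, 4]{BMNOSS} for this form) states that $\tr:\V\to\Hh^s$, $\E:\Hh^s\to\V$, $\tr\E w=w$, and
\begin{equation}
\label{ext}
 a(\E w,\phi)=\langle\calL^sw,\tr\phi\rangle\qquad\forall w\in\Hh^s,\ \phi\in\V.
\end{equation}
In particular $\|\E w\|_a=\|w\|_s$ and $\|\tr\phi\|_s\le\|\phi\|_a$. The asymptotics of $K_s$ give $\psi(0)=1$ and, for $y>0$ \cite[Lemmas 4.3 and 4.4]{BMNOSS},
\begin{equation}
\label{bessel}
 |\psi(y)|\lesssim e^{-3y/4},\qquad|\psi^{(i)}(y)|\lesssim y^{2s-i}e^{-3y/4},\quad i=1,2.
\end{equation}

\subsection{The state equation}
Let $I^\gamma$ be convolution on $(0,T)$ with $t^{\gamma-1}/\Gamma(\gamma)$, and $I^0$ the identity, so that $\partial_t^\gamma=I^{1-\gamma}\partial_t$. As usual, the solution $u=\bS(v,g)$ of $\partial_t^\gamma u+\calL^su=g$, $u(0)=v$, is defined by the integrated equations
\begin{equation}
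\label{modes}
 u_j=v_j+I^\gamma(g_j-\lambda_j^su_j),\qquad j\ge1 .
\end{equation}
We write $Sg=\bS(0,g)$, and take adjoints in $L^2(Q)$.

\begin{lemma}[solution operator]
\label{lem:S}
The map $\bS:\Hh^s\times\X^{-s}\to\X^s$ is well defined and bounded, and $S^*=\Theta S\Theta$. If $\gamma=1$, then $u=\bS(v,g)$ satisfies
\begin{equation}
\label{maxreg}
 \tn{\partial_tu}_\sigma^2+\tn{u}^2_{\sigma+2s}\le\|v\|^2_{\sigma+s}+\tn{g}_\sigma^2 .
\end{equation}
\end{lemma}
\begin{proof}
The bounded operator $I^\gamma$ on $L^2(0,T)$ satisfies $\int_0^Tq\,I^\gamma q\ge0$. Indeed, its kernel is a positive mixture of the kernels $e^{-\xi t}$, $\xi\ge0$, and $w=e^{-\xi t}*q$ has $\int_0^Tqw=\int_0^T(w'+\xi w)w\ge0$. Hence $1+\lambda_j^sI^\gamma$ is invertible and \eqref{modes} has a unique solution. Positivity also gives $\int_0^T(u_j-v_j)(g_j-\lambda_j^su_j)\ge0$, so that
\[
 \lambda_j^s\|u_j-v_j\|_{L^2(0,T)}\le\|g_j-\lambda_j^sv_j\|_{L^2(0,T)}
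\]
and $\tn{u-v}_s\le\tn{g-\calL^sv}_{-s}$. On the $j$th mode $S$ acts as $(1+\lambda_j^sI^\gamma)^{-1}I^\gamma$, and $(I^\gamma)^*=\Theta I^\gamma\Theta$; this identifies $S^*$. For \eqref{maxreg}, square $u_j'+\lambda_j^su_j=g_j$, integrate in time, multiply by $\lambda_j^\sigma$ and sum.
\end{proof}

\section{The fractional control problem}
\label{sec:control}

\subsection{Optimality conditions}
The functional $z\mapsto J(\bS(u_0,f+z),z)$ is quadratic, continuous and strongly convex. It has a unique minimizer $\bar z$ in the closed convex set $\Zad$. With $\bar u=\bS(u_0,f+\bar z)$ and $\bar p=S^*(\bar u-u_d)$, differentiation gives
\begin{equation}
\label{VI}
 (\mu\bar z+\bar p,z-\bar z)_Q\ge0\qquad\forall z\in\Zad .
\end{equation}

\subsection{Regularity of the optimal control}
We measure the data by
\[
 \D=\|u_0\|_{\sigma+s}+\tn{f}_\sigma+\tn{u_d}_\sigma .
\]

\begin{theorem}[regularity of $\bar z$]
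\label{thm:reg}
If $\gamma=1$ and $\D<\infty$, then
\[
 \tn{\bar z}_1+\tn{\bar u}_1+\tn{\bar p}_1\lesssim\D .
\]
\end{theorem}
\begin{proof}
For $\epsilon>0$, the function $w=(1+\epsilon\calL)^{-1}\bar z$ belongs to $\Zad$. To see this, test $w-\bsf+\epsilon\calL w=\bar z-\bsf\le0$, for a.e.\ $t$, with $(w-\bsf)_+$. Since $\bsf,c\ge0$, this function lies in $H_0^1(\Omega)$ and $\langle\calL w,(w-\bsf)_+\rangle\ge0$. Hence $w\le\bsf$, and likewise $w\ge\asf$.

Now $\bar z-w=\epsilon B^2\bar z$, where $B$ multiplies the $j$th mode by $(\lambda_j/(1+\epsilon\lambda_j))^{1/2}$. Write $\bar p=S^*S\bar z+q$ with $q=S^*(\bS(u_0,f)-u_d)$. Since $B$ is symmetric and commutes with $S$, the choice $z=w$ in \eqref{VI} reads
\[
 \mu\tn{B\bar z}_0^2+\tn{SB\bar z}_0^2\le-(Bq,B\bar z)_Q\le\tn{q}_1\tn{B\bar z}_0 .
\]
Letting $\epsilon\downarrow0$, we get $\mu\tn{\bar z}_1\le\tn{q}_1$ by monotone convergence. As $\sigma\le1\le\sigma+2s$, two applications of \eqref{maxreg} give $\tn{q}_1\lesssim\D$. Two more bound $\bar u$ and $\bar p$.
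\end{proof}

\section{Approximation of the state equation}
\label{sec:state}

\subsection{Time discretization}
Let $\tau=T/\K$ and $t_k=k\tau$. A sequence $\{\phi^k\}$ is identified with the step function equal to $\phi^k$ on $(t_{k-1},t_k]$, and $\Pi_\tau$ averages over these intervals. With $\omega_0=1$ and $\omega_i=(i+1)^{1-\gamma}-i^{1-\gamma}$ for $i\ge1$, put
\begin{equation}
\label{L1}
 \delta^\gamma\phi^k=\frac{\tau^{-\gamma}}{\Gamma(2-\gamma)}\sum_{i=0}^{k-1}\omega_i\,(\phi^{k-i}-\phi^{k-i-1}).
\end{equation}
This is the backward difference if $\gamma=1$, and the formula of \cite{LX} otherwise.

\subsection{Space discretization}
Take a conforming mesh of $\Omega$ by simplices or $n$-rectangles, from a shape regular family, with largest diameter $h$. Let $\mathbb U_h\subset H_0^1(\Omega)$ be its first degree finite element space, $\rho_h$ the $\Hh^1$-orthogonal projection onto $\mathbb U_h$, and $\Pi_h$ the operator of averaging over cells. Under \eqref{H2} we have the standard estimates \cite{BrS}
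\begin{equation}
\label{FE}
 \|w-\rho_hw\|_1\lesssim h\|w\|_2,\qquad\|w-\rho_hw\|_0+\|w-\Pi_hw\|_0\lesssim h\|w\|_1 .
\end{equation}
Fix $\zeta>1/s$; this includes the gradings $\zeta>3/(2s)$ of \cite{AOS}. For $Y\ge1$ and $M\in\mathbb N$, divide $[0,Y]$ at the points
\[
 y_m=(m/M)^\zeta Y=(m\ell)^\zeta,\quad0\le m\le M,\qquad\text{where }\ell=Y^{1/\zeta}/M .
\]
Let $\V_Y\subset\V$ consist of the functions that vanish for $y\ge Y$. Let $\V_h\subset\V_Y$ consist of those that take values in $\mathbb U_h$ and are continuous and piecewise linear in $y$. The accuracy of $\V_h$ is described by the single number
\begin{equation}
\label{eta}
 \eta=h+\ell+e^{-\sqrt{\lambda_1}Y/2}.
\end{equation}

We begin in one dimension. Let $\tilde\psi_\lambda(y)=\psi_\lambda(y)-\psi_\lambda(Y)y/Y$ on $[0,Y]$, let $\chi_\lambda$ be its piecewise linear interpolant at the nodes $y_m$, and extend both by zero.

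\begin{lemma}[approximation of the profile]
\label{lem:profile}
For $\lambda\ge\lambda_1$ we have $|\psi_\lambda-\tilde\psi_\lambda|_\lambda^2\lesssim\eta^2\lambda^s$. If also $\eta^2\lambda\le1$, then $|\psi_\lambda-\chi_\lambda|^2_\lambda\lesssim\eta^2\lambda^{1+s}$.
\end{lemma}
\begin{proof}
With $L=\sqrt\lambda\,Y\ge\sqrt{\lambda_1}$, scaling and \eqref{bessel} give
\[
 \frac{d_s}{\lambda^s}|\psi_\lambda-\tilde\psi_\lambda|_\lambda^2=\frac{\psi(L)^2}{L^2}\int_0^Ly^\alpha(1+y^2)\diff y+\int_L^\infty y^\alpha(|\psi'|^2+\psi^2)\diff y\lesssim e^{-L}\le\eta^2 .
\]
It remains to bound $e=\tilde\psi_\lambda-\chi_\lambda$, which on $[0,Y]$ is the interpolation error of $\psi_\lambda$.

On $(0,y_1)$ we have $|\psi_\lambda'|\lesssim\lambda^sy^{2s-1}$, so $|e|\lesssim\lambda^sy_1^{2s}$ and $|e'|\lesssim\lambda^s(y^{2s-1}+y_1^{2s-1})$. Since $y_1=\ell^\zeta$, $s\zeta>1$ and $\ell\le\lambda^{-1/2}\lesssim1$,
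\[
 \int_0^{y_1}y^\alpha(|e'|^2+\lambda e^2)\diff y\lesssim\lambda^{2s}y_1^{2s}(1+\lambda y_1^2)\lesssim\ell^2\lambda^{2s}.
\]
For $m\ge1$ we have $y_{m+1}\le2^\zeta y_m$ and $y_{m+1}-y_m\lesssim\ell\,y_m^{1-1/\zeta}$. Powers of $y$ are thus comparable to constants on each of these cells. With $\beta=\alpha+2-2/\zeta$, the unweighted interpolation estimates yield
\begin{align*}
 \int_{y_1}^Yy^\alpha(|e'|^2+\lambda e^2)\diff y&\lesssim\ell^2\int_0^\infty y^\beta(|\psi_\lambda''|^2+\lambda|\psi_\lambda'|^2)\diff y\\
 &=\ell^2\lambda^{s+1/\zeta}\int_0^\infty y^\beta(|\psi''|^2+|\psi'|^2)\diff y .
\end{align*}
The last integrand is $O(y^{2s-1-2/\zeta}e^{-y})$, which is integrable because $\zeta>1/s$. Finally, both $\lambda^{2s}$ and $\lambda^{s+1/\zeta}$ are $\lesssim\lambda^{1+s}$.
\end{proof}

Let $G$ be the $a$-orthogonal projection of $\V$ onto $\V_h$, and define
\[
 R=\tr G\E,\qquad\text{so that}\qquad\|Rw\|_s\le\|w\|_s .
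\]
To initialize the scheme we also need $\calH w$, the element of $\V_Y$ of least energy with trace $w$.

\begin{proposition}[elliptic projection]
\label{pro:R}
For $0\le r\le1$ and $w\in\Hh^{s+r}$,
\begin{align}
\label{Rest}
 \|w-Rw\|_{s+r-1}&\lesssim\eta\|w\|_{s+r},\\
\label{Hest}
 \|Rw-\tr G\calH w\|_s&\lesssim\eta\|w\|_s .
\end{align}
\end{proposition}
\begin{proof}
\framebox{1} \emph{Energy error.} Let $\sum'$ run over the $j$ with $\eta^2\lambda_j\le1$, and set $\Phi=\sum'w_j\chi_{\lambda_j}\varphi_j$. Then $\rho_h\Phi\in\V_h$. By \eqref{energy}, Lemma~\ref{lem:profile} and $|\psi_{\lambda_j}|^2_{\lambda_j}=\lambda_j^s$,
\[
 \|\E w-\Phi\|_a^2\lesssim\sum_j\min\{1,\eta^2\lambda_j\}\lambda_j^sw_j^2 .
\]
The lemma also gives $|\chi_{\lambda_j}|^2_{\lambda_j}\lesssim\lambda_j^s$ for the retained modes. Applying \eqref{FE} for each $y$,
\[
 \|\Phi-\rho_h\Phi\|_a^2\lesssim h^2\sum\nolimits'\lambda_jw_j^2|\chi_{\lambda_j}|^2_{\lambda_j}\lesssim\sum\nolimits'\eta^2\lambda_j^{1+s}w_j^2 .
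\]
Since $\min\{1,x\}\le x^r$, we conclude that $\|(1-G)\E w\|_a\lesssim\eta^r\|w\|_{s+r}$.

\noindent\framebox{2} \emph{Duality.} For $v\in\Hh^{1+s-r}$, \eqref{ext} and Step 1, with exponents $1-r$ and $r$, give
\[
 \langle\calL^sv,w-Rw\rangle=a\big((1-G)\E v,(1-G)\E w\big)\lesssim\eta\|v\|_{1+s-r}\|w\|_{s+r}.
\]
As $\calL^s$ maps $\Hh^{1+s-r}$ isometrically onto the dual of $\Hh^{s+r-1}$, this is \eqref{Rest}.

\noindent\framebox{3} \emph{Truncation.} If $\tr\phi=w$, then $\|\phi\|_a^2=\|\E w\|_a^2+\|\phi-\E w\|_a^2$ by \eqref{ext}. So $\calH w$ is at least as close to $\E w$ as $\sum_jw_j\tilde\psi_{\lambda_j}\varphi_j$ is. Lemma~\ref{lem:profile} gives $\|\E w-\calH w\|_a\lesssim\eta\|w\|_s$, and \eqref{Hest} follows.
\end{proof}

\subsection{A fully discrete scheme}
Given $v\in L^2(\Omega)$ and $g\in\X^{-s}$, set $U^0=v$. For $k=1,\dots,\K$, define $V^k\in\V_h$ and $U^k=\tr V^k$ by the coercive problem
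\begin{equation}
\label{scheme}
 \langle\delta^\gamma U^k,\tr W\rangle+a(V^k,W)=\langle(\Pi_\tau g)^k,\tr W\rangle\qquad\forall W\in\V_h .
\end{equation}
We write $U=\bS_h(v,g)$ and $S_hg=\bS_h(0,g)$. Note that $S_h=\Pi_\tau S_h=S_h\Pi_\tau$. The stability bound below is known \cite[Lemma 5.1]{NOS3}; we include a proof.

\begin{lemma}[discrete solution operator]
\label{lem:Sh}
For $\gamma\in(0,1]$,
\[
 \tn{\bS_h(v,g)}_s\lesssim\|v\|_0+\tn{g}_{-s}\qquad\text{and}\qquad S_h^*=\Theta S_h\Theta .
\]
\end{lemma}
\begin{proof}
The $\omega_i$ are nonnegative and nonincreasing, so $\delta^\gamma U^k$ is a nonnegative combination of the differences $U^k-U^i$, $i<k$. With $x^k=\|U^k\|_0^2$, we have $2\langle U^k-U^i,U^k\rangle\ge x^k-x^i$, and hence $2\langle\delta^\gamma U^k,U^k\rangle\ge\delta^\gamma x^k$. Telescoping gives
\[
 \Gamma(2-\gamma)\,\tau\sum_{k=1}^\K\delta^\gamma x^k=\tau^{1-\gamma}\sum_{i=0}^{\K-1}\omega_i(x^{\K-i}-x^0)\ge-T^{1-\gamma}x^0 .
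\]
The bound follows upon taking $W=V^k$, summing, and using $\|U^k\|_s\le\|V^k\|_a$.

For zero initial value, $\delta^\gamma U^k=\sum_{i=1}^kb_{k-i}U^i$ with scalars $b_i$. Let $V$ and $W$ be the discrete solutions with data $(0,g)$ and $(0,q)$. Testing \eqref{scheme} with $W^{\K+1-k}$ gives
\[
 (g,\Theta S_hq)_Q=\tau\sum_{i+m\le\K+1}b_{\K+1-i-m}\langle\tr V^i,\tr W^m\rangle+\tau\sum_{i+m=\K+1}a(V^i,W^m),
\]
with $i,m\ge1$. This is symmetric in $V$ and $W$, so $\Theta S_h$ is self-adjoint.
\end{proof}

\subsection{Error estimate and convergence}

\begin{theorem}[approximation of the state]
\label{thm:state}
If $\gamma=1$, $v\in\Hh^{\sigma+s}$ and $g\in\X^\sigma$, then
\begin{equation}
\label{staterate}
 \tn{(\bS-\bS_h)(v,g)}_s\lesssim(\tau+\eta)\big(\|v\|_{\sigma+s}+\tn{g}_\sigma\big).
\end{equation}
For $\gamma\in(0,1]$ and $(v,g)\in\Hh^s\times\X^{-s}$, the left hand side tends to zero as $\tau+\eta\to0$.
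\end{theorem}
\begin{proof}
\framebox{1} \emph{Consistency.} Suppose that $u=\bS(v,g)\in H^1(0,T;\Hh^s)$. Let $u^\tau=\{u(t_k)\}$, so that $\tn{u-u^\tau}_s\le\tau\tn{\partial_tu}_s$. By \eqref{ext}, $a(G\E w,W)=\langle\calL^sw,\tr W\rangle$ for $W\in\V_h$. Inserting $V^k=G\E u(t_k)$ in \eqref{scheme} therefore shows that
\[
 Ru^\tau=\bS_h(Rv,\;R\delta^\gamma u^\tau+\calL^su^\tau).
\]
On the other hand, $\bS_h(v,g)=\bS_h(v,\Pi_\tau\partial_t^\gamma u+\calL^su)$. Apply Lemma~\ref{lem:Sh} to the difference, and use $u-Ru^\tau=(u-Ru)+R(u-u^\tau)$, to obtain
\begin{equation}
\label{consistency}
\begin{aligned}
 \tn{u-\bS_h(v,g)}_s\lesssim{}&\tau\tn{\partial_tu}_s+\tn{u-Ru}_s+\|v-Rv\|_0\\
 &+\tn{R\delta^\gamma u^\tau-\Pi_\tau\partial_t^\gamma u}_{-s}.
\end{aligned}
\end{equation}

\noindent\framebox{2} \emph{The rate.} Let $\gamma=1$. Step 1 applies by \eqref{maxreg}, since $\sigma\ge s$. Here $\delta^1u^\tau=\Pi_\tau\partial_tu$ and $-s\le\sigma-1$, so the last term of \eqref{consistency} is $\lesssim\tn{(1-R)\partial_tu}_{\sigma-1}$. Using \eqref{Rest} with $r=1$, $1-s$ and $\sigma-s$, we bound the last three terms by a multiple of
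\[
 \eta\big(\tn{u}_{1+s}+\|v\|_1+\tn{\partial_tu}_\sigma\big).
\]
Since $\sigma+s\ge1$, \eqref{maxreg} now yields \eqref{staterate}.

\noindent\framebox{3} \emph{Convergence.} The operators $\bS-\bS_h$ are uniformly bounded on $\Hh^s\times\X^{-s}$, so a dense set of data suffices. Take $u$ with finitely many nonzero modes, each of the form $u_j=v_j+I^\gamma q_j$ with $q_j\in C_0^\infty(0,T)$. Then $g_j=\lambda_j^sv_j+(1+\lambda_j^sI^\gamma)q_j$, and such data are dense because $1+\lambda_j^sI^\gamma$ is an isomorphism of $L^2(0,T)$. Each $u_j$ is smooth on $[0,T]$, and \eqref{L1} says that
\[
 (\delta^\gamma u_j^\tau)^k=(I^{1-\gamma}\Pi_\tau u_j')(t_k).
\]
Since $\Pi_\tau u_j'\to u_j'$ uniformly, $\delta^\gamma u_j^\tau\to\partial_t^\gamma u_j$ uniformly. Moreover $R\varphi_j\to\varphi_j$ in $\Hh^s$ by \eqref{Rest}. Thus every term on the right of \eqref{consistency} tends to zero.
\end{proof}

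\section{Approximation of the fractional control problem}
\label{sec:approx}

\subsection{The discrete control problem}
The operator $\Pi=\Pi_h\Pi_\tau$ is the orthogonal projection of $L^2(Q)$ onto the piecewise constants in space and time. It maps $\Zad$ into itself. Let $u_d^\tau$ be a step function in time that approximates $u_d$. The scheme of \cite[\S6.1]{AOS} sets $U^0=\tr G\calH u_0$ and minimizes
\begin{equation}
\label{discrete}
 \frac12\tn{\bS_h(U^0,f+Z)-u_d^\tau}_0^2+\frac\mu2\tn{Z}_0^2\qquad\text{over }Z\in\Zad\text{ with }Z=\Pi Z .
\end{equation}
Let $\bar Z$ be the unique minimizer, $\bar U=\bS_h(U^0,f+\bar Z)$ and $\bar P=S_h^*(\bar U-u_d^\tau)$. Then
\begin{equation}
\label{VIh}
 (\mu\bar Z+\bar P,\Pi z-\bar Z)_Q\ge0\qquad\forall z\in\Zad .
\end{equation}

\begin{lemma}[reduction to the state equation]
\label{lem:reduction}
For $\gamma\in(0,1]$, and with any $U^0\in L^2(\Omega)$ in \eqref{discrete},
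\begin{equation}
\label{reduction}
\begin{aligned}
 \tn{\bar z-\bar Z}_0+\tn{\bar u-\bar U}_s\lesssim{}&\tn{(\bS-\bS_h)(u_0,f+\bar z)}_s+\tn{(S-S_h)\Theta(\bar u-u_d)}_s\\
 &+\tn{\bar z-\Pi_h\bar z}_0+\tn{\bar p-\Pi_h\bar p}_0\\
 &+\|u_0-U^0\|_0+\tn{\Pi_\tau u_d-u_d^\tau}_0 .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $e=\bar z-\bar Z$, $\tilde U=\bS_h(U^0,f+\Pi\bar z)$ and $\tilde P=S_h^*(\tilde U-u_d^\tau)$. From \eqref{VI} with $z=\bar Z$ and \eqref{VIh} with $z=\bar z$,
\[
 (\mu\bar z+\bar p,e)_Q\le0\le(\mu\bar Z+\Pi\bar P,e)_Q .
\]
Since $S_h\Pi e=\tilde U-\bar U$, it follows that
\[
 \mu\tn{e}_0^2\le(\Pi\bar P-\bar p,e)_Q=(\Pi\tilde P-\bar p,e)_Q-\tn{\tilde U-\bar U}_0^2 .
\]
Now $\tilde P$ is a step function in time, so $\Pi\tilde P=\Pi_h\tilde P$ and
\[
 \mu\tn{e}_0\le\tn{\bar p-\Pi_h\bar p}_0+\tn{\bar p-\tilde P}_0 .
\]
Because $S_h$ and $S_h^*$ see only time averages,
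\begin{align*}
 \bar p-\tilde P&=\Theta(S-S_h)\Theta(\bar u-u_d)+S_h^*(\bar u-\tilde U+u_d^\tau-\Pi_\tau u_d),\\
 \bar u-\tilde U&=(\bS-\bS_h)(u_0,f+\bar z)+\bS_h(u_0-U^0,\bar z-\Pi_h\bar z),\\
 \bar u-\bar U&=(\bS-\bS_h)(u_0,f+\bar z)+\bS_h(u_0-U^0,e).
\end{align*}
By Lemma~\ref{lem:Sh}, the first two identities bound $e$, and the third then bounds $\bar u-\bar U$.
\end{proof}

\subsection{A priori error analysis: $\gamma=1$}

\begin{theorem}[control and state error estimates]
\label{thm:main}
Let $\gamma=1$ and $s\in(0,1)$. Assume that $\asf\le0\le\bsf$ are constants, \eqref{H2} holds, $\zeta>1/s$ and $Y\ge1$. If $u_0\in\Hh^{\sigma+s}$ and $f,u_d\in L^2(0,T;\Hh^\sigma)$, where $\sigma=\max\{s,1-s\}$, then
\begin{equation}
\label{main}
 \tn{\bar z-\bar Z}_0+\tn{\bar u-\bar U}_s\lesssim(\tau+\eta)\D+\tn{\Pi_\tau u_d-u_d^\tau}_0 .
\end{equation}
Suppose further that either $u_d^\tau=\Pi_\tau u_d$, or $u_d\in H^1(0,T;L^2(\Omega))$ and $u_d^\tau=\{u_d(t_k)\}$. With $N=\dim\V_h$, choose $h\approx M^{-1}\approx N^{-1/(n+1)}$ and $2\lambda_1^{-1/2}\log M\le Y\lesssim\log N$. Then, with a constant that depends on the data,
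\begin{equation}
\label{mainN}
 \|\bar z-\bar Z\|_{L^2(Q)}+\|\bar u-\bar U\|_{L^2(0,T;\Hh^s)}\lesssim\tau+|\log N|^{1/\zeta}N^{-\frac1{n+1}} .
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:reg} gives $\tn{f+\bar z}_\sigma+\tn{\bar u-u_d}_\sigma\lesssim\D$. By \eqref{staterate}, the first two terms on the right of \eqref{reduction} are therefore $\lesssim(\tau+\eta)\D$. The next two are $\lesssim h\D$ by Theorem~\ref{thm:reg} and \eqref{FE}. Finally, \eqref{Rest} with $r=1-s$ and \eqref{Hest} give $\|u_0-U^0\|_0\lesssim\eta\|u_0\|_1\lesssim\eta\D$. This proves \eqref{main}.

The last term of \eqref{main} vanishes for averages, and is at most $\tau\tn{\partial_tu_d}_0$ for nodal values. The choice of parameters gives $\eta\lesssim Y^{1/\zeta}/M$, and \eqref{mainN} follows.
\end{proof}

Since $\sigma<1$, the hypotheses \eqref{AOSdata} imply ours, for either choice of $u_d^\tau$. Since $1/\zeta<s$, the estimate \eqref{mainN} implies \eqref{AOSrate}.

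\begin{remark}[initial datum]\rm
The proof allows any $U^0$ with $\|u_0-U^0\|_0\lesssim\eta\D$. In \cite[\S4]{AOS} the equation for the extension of $u_0$ is displayed without the coefficients $A$ and $c$, and we have read it with them. Suppose that the extension $\calH'$ associated with $-\Delta$ is used instead, although $\calL\ne-\Delta$. Then $\|u_0-U^0\|_s\le\|(1-G)\calH'u_0\|_a$. For convex $\Omega$, the two operators have equivalent energy norms and the same spaces $\Hh^r$, $0\le r\le2$. Steps 1 and 3 of the proof of Proposition~\ref{pro:R}, applied to $-\Delta$, then bound this error by a multiple of $\eta\|u_0\|_{1+s}$, where $\lambda_1$ now denotes the smaller of the two first eigenvalues. So \eqref{mainN} holds under \eqref{AOSdata} in this case too.
\end{remark}

\subsection{Convergence}
If $Y$ is kept fixed, the limit is the \emph{truncated control problem} of \cite[\S4]{AOS}. It minimizes $J(\tr\mathcal U,z)$ over $z\in\Zad$, where $\mathcal U(t)\in\V_Y$, $\tr\mathcal U(0)=u_0$ and
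\begin{equation}
\label{truncated}
 \langle\partial_t^\gamma\tr\mathcal U,\tr\phi\rangle+a(\mathcal U,\phi)=\langle f+z,\tr\phi\rangle\qquad\forall\phi\in\V_Y .
\end{equation}

\begin{theorem}[convergence]
\label{thm:conv}
Let $\gamma\in(0,1]$ and $s\in(0,1)$. Assume \eqref{H2}, and let $\asf,\bsf,\zeta$ be as in Theorem~\ref{thm:main}. Let $u_0\in\Hh^s$, $f,u_d\in L^2(Q)$, and $u_d^\tau\to u_d$ in $L^2(Q)$ as $\tau\to0$.
\begin{enumerate}
\item[\rm(i)] If $\tau+\eta\to0$, then $(\bar U,\bar Z)\to(\bar u,\bar z)$ strongly in $L^2(0,T;\Hh^s)\times L^2(Q)$.
\item[\rm(ii)] If $Y\ge1$ is fixed and $\tau+h+M^{-1}\to0$, then $(\bar U,\bar Z)$ converges in the same sense to the optimal pair $(\tr\mathcal U,z)$ of the truncated problem.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every term on the right of \eqref{reduction} tends to zero. For the first two this is Theorem~\ref{thm:state}. The projections $\Pi_h$ and $\Pi_\tau$ converge strongly to the identity in $L^2(Q)$. The operators $R$ are uniformly bounded on $\Hh^s$ and $R\varphi_j\to\varphi_j$, so $Ru_0\to u_0$. Then $U^0\to u_0$ by \eqref{Hest}.

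(ii) By \eqref{energy}, $\calH w=\sum_jw_j\vartheta_j\varphi_j$, where $\vartheta_j$ minimizes $|\cdot|_{\lambda_j}$ among the functions that equal $1$ at $y=0$ and vanish for $y\ge Y$. Set $\kappa_j=|\vartheta_j|^2_{\lambda_j}$. The trace inequality and Lemma~\ref{lem:profile} give $\lambda_j^s\le\kappa_j\lesssim\lambda_j^s$. For $\phi\in\V_Y$, minimality gives
\[
 a(\calH w,\phi)=a(\calH w,\calH\tr\phi)=\sum_j\kappa_jw_j(\tr\phi)_j ,
\]
which is the analogue of \eqref{ext}. Test functions with zero trace in \eqref{truncated} show that $\mathcal U=\calH\tr\mathcal U$. Hence \eqref{truncated} is \eqref{modes} with $\kappa_j$ in place of $\lambda_j^s$.

Make this replacement, and put $R=\tr G\calH$. Then $R$ is uniformly bounded on $\Hh^s$ and $U^0=Ru_0$. The first assertion of Lemma~\ref{lem:S}, the bound \eqref{consistency} and Lemma~\ref{lem:reduction} hold with the same proofs. Step 3 of the proof of Theorem~\ref{thm:state} and the proof of (i) then apply, once we know that $R\varphi_j\to\varphi_j$ in $\Hh^s$.

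For this it suffices to approximate $\vartheta_j\varphi_j$ in $\V$ by elements of $\V_h$. As $M\to\infty$, $\vartheta_j'$ is a limit in $L^2((0,Y),y^\alpha\diff y)$ of step functions on the meshes $\{y_m\}$. Their primitives that vanish at $Y$ converge uniformly to $\vartheta_j$, because $y^{-\alpha}$ is integrable on $(0,Y)$. The products of these primitives with $\rho_h\varphi_j$ are the required approximations.
\end{proof}

\end{document}
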